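# A Quadratic Lower Bound for Ordering Non-Gaussian Linear Structural Equation Models under the Backward Selection Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples are needed to order a linear structural equation model (SEM) under the backward stepwise selection condition, which asks for a gap between conditional variances. Park, Moon, Park and Jeon (2021) give the sufficient sample size $d^2\log p$, where $p$ is the number of nodes and $d$ is the maximum degree of the moralized graph. We consider large $d$, a small fixed gap, covariance eigenvalues bounded above and below, sub-Gaussian errors, and no minimum edge weight. Gaussian errors then require only $O(d\log p)$ samples, but this improvement is impossible in general. Suppose that the error densities are $s$-Hölder under translation in Hellinger distance, with a large fixed constant. For $1/2\le s<1$, we prove that the minimax sample size is $\Theta(d^2\log d+d\log p)$. This is $\Theta(d^2\log p)$ when $p$ is polynomial in $d$. Under bounded Fisher information ($s=1$), order $d^2/\log d$ is still necessary. For $s<1/2$, order $d^{3/2+1/(4s)}$ is necessary, and without smoothness no sample size suffices. The matching upper bound uses nonlinear prediction and exponential time. A two-node example shows that the $\ell_1$-regularized algorithm of Park et al. is inconsistent under the condition as they state it.

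**Keywords:** causal ordering, conditional variance, linear structural equation model, minimax lower bound, non-Gaussian errors

## 1. Introduction

Many methods for learning a directed acyclic graph (DAG) first estimate an ordering of the nodes and then select parents by regression. The second step is ordinary variable selection. The first needs an identifiability condition, such as non-Gaussian errors (Shimizu et al., 2006) or equal error variances (Peters and Bühlmann, 2014). The *backward stepwise selection condition* of Park (2020) allows unequal variances and arbitrary error distributions. It requires that a node be harder to predict than any of its ancestors, so that the ordering can be built from the end.

Under this condition, Park et al. (2021) state that $\ell_1$-regularized regression recovers a sub-Gaussian linear SEM from order $d^2\log p$ samples. They contrast this with the $d\log p$ samples needed for an undirected graph, and attribute the extra factor to the ordering. Known minimax rates for related classes are linear in the degree (Gao et al., 2022; Oh et al., 2025). One might therefore expect a sharper analysis to remove the square.

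This paper shows that the square can be removed for Gaussian errors but not in general. We fix the gap, the eigenvalue bounds and the sub-Gaussian constant, and we impose no minimum edge weight. Let $s$ be the Hellinger smoothness of the error densities. For large $d$, and with the constants in the ranges given in Theorem 5, the sample size needed for the ordering is as follows, up to constant factors.

| Errors | Necessary | Sufficient |
|---|---|---|
| Gaussian | $d\log p$, if $p\ge d^3$ | $d\log p$ |
| $s=1$ | $d^2/\log d+d\log p$ | $d^2\log d+d\log p$ |
| $1/2\le s<1$ | $d^2\log d+d\log p$ | $d^2\log d+d\log p$ |
| $0<s<1/2$ | $d^{3/2+1/(4s)}\sqrt{\log d}+d\log p$ | $d^{1+1/(2s)}\sqrt{\log d}+d\log p$ |
| No smoothness | Infinite | |

Thus, for $p$ polynomial in $d$ and $0<s\le1$, the exponent of $d$ is two exactly when $s\ge1/2$. The bounds match in the third row. They leave a logarithmic gap in the second row and a polynomial gap in the fourth.

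The square arises because a conditional variance is the risk of the best *nonlinear* predictor. A linear predictor of a node has $d$ coefficients. The best predictor also depends on the equations of the node's children, which can have order $d^2$ coefficients in total. We construct models in which the gap is invisible until many of these coefficients have been learned accurately.

Section 2 defines the model and reviews the backward condition. Section 3 gives an algorithm, states the lower and upper bounds, and compares them with earlier work. Section 4 lists what remains open. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem Set-up and Notations

Let $G$ be a DAG on $V=\{1,\dots,p\}$. We write $\mathrm{Pa}(j)$, $\mathrm{Ch}(j)$ and $\mathrm{An}(j)$ for the parents, children and ancestors of $j$. An *ordering* lists every node after its parents. A set $S$ is *ancestral* if it contains the parents of its members, and a *sink* of $S$ is a member with no child in $S$. The *moralized graph* joins two nodes if they are adjacent or share a child.

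The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For densities, put $H(f,g)=\|\sqrt f-\sqrt g\|_{L^2}$. The total variation distance satisfies $\mathrm{TV}\le H$, and $H^2$ is subadditive over product measures. Throughout, $\zeta$ is a standard normal variable and $\varphi$ is its density.

### 2.2 Linear Structural Equation Models

We observe $n$ independent copies of
$$X=BX+\epsilon ,$$
where the $j$-th row $B_j$ has support $\mathrm{Pa}(j)$. The errors $\epsilon_j$ are independent, with mean zero and variances $\sigma_j^2$. Let $\Sigma=\mathrm{Cov}(X)$. For $\ell\in S\subset V$, define
$$v(\ell\mid S)=\mathbb E\,\mathrm{Var}(X_\ell\mid X_{S\setminus\{\ell\}})=\inf_F\mathbb E\big(X_\ell-F(X_{S\setminus\{\ell\}})\big)^2 ,\tag{1}$$
where $F$ ranges over all measurable functions. This quantity can only decrease as $S$ grows. If $j$ is a sink of an ancestral set $S$, then $v(j\mid S)=\sigma_j^2$.

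### 2.3 Identifiability and Existing Algorithms

**Assumption 1 (Backward Gap).** *For every $j\in V$ and $\ell\in\mathrm{An}(j)$,*
$$\sigma_j^2-v\big(\ell\mid \mathrm{An}(j)\cup\{j\}\big)\ge\tau .$$

By the law of total variance, Assumption 5 of Park et al. (2021) asks for such a gap between $\sigma_j^2$ and $v(\ell\mid\{\pi_1,\dots,\pi_r\})$, where $\pi$ is an ordering and $j=\pi_r$. Assumption 1 is equivalent to requiring this for every ordering. The two coincide when the ordering is unique, which is the case treated in their proof.

If $\ell$ is not a sink of an ancestral set $S$, then some sink $j$ of $S$ descends from $\ell$. Hence
$$v(\ell\mid S)\le v\big(\ell\mid\mathrm{An}(j)\cup\{j\}\big)\le v(j\mid S)-\tau .\tag{2}$$
Repeatedly deleting a maximizer of $v(\cdot\mid S)$ therefore produces an ordering in reverse.

Ghoshal and Honorio (2018) run this procedure with linear residual variances, and they state their condition in those terms. Park et al. (2021) assume a gap for (1) but also estimate linear residual variances. Their Proposition 14 identifies the two quantities. The identity holds for Gaussian errors and fails in general, as Ni (2026) and Shah et al. (2026) also note. The next result shows that the difference matters.

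**Proposition 2.** *Let $p=2$.*

*(a) There is a linear SEM with bounded errors that satisfies Assumptions 3–6 of Park et al. (2021), on which their algorithm returns the wrong ordering with probability at least $1-2^{1-n}$, for every regularization parameter.*

*(b) Consider the models that satisfy Assumption 1 with $\tau=1/2$, have covariance eigenvalues in $[1/4,4]$, and satisfy $\mathbb E\exp(\epsilon_j^2/(4\sigma_j^2))\le2$. For every $n$, every estimator of the ordering has worst-case error probability at least $1/2$ over these models.*

The proof is in Appendix C. Part (a) shows that a different algorithm is needed, and part (b) shows that the errors must have some regularity. Neither part concerns the linear version of the condition.

## 3. Algorithm

We keep the backward search and replace linear regression with a finite dictionary $\mathcal F$ of nonlinear predictors. Fix a clipping level $T$, a mesh $\eta$ and a finite set $\mathcal D$ of densities. These are chosen in Appendix B from $d$ and the constants in the assumptions. Write $[x]_T=\max(-T,\min(x,T))$.

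An element of $\mathcal F$ is specified by:

- a target $\ell$, and an input set $N\subset V\setminus\{\ell\}$ with $|N|\le d$;
- a set $J$ with $\ell\in J\subset N\cup\{\ell\}$;
- for each $j\in J$, a density $\tilde f_j\in\mathcal D$ and a vector $\tilde B_j$ supported on $(N\cup\{\ell\})\setminus\{j\}$, with entries in $\eta\mathbb Z\cap[-M,M]$.

Here $M$ is the constant in Assumption 3 below. The predictor is
$$F(x_N)=\frac{\int [x_\ell]_T\prod_{j\in J}\tilde f_j(x_j-\langle\tilde B_j,x\rangle)\,dx_\ell}{\int\prod_{j\in J}\tilde f_j(x_j-\langle\tilde B_j,x\rangle)\,dx_\ell},\tag{3}$$
with $F=0$ where the denominator is zero or infinite.

**Algorithm 1: Backward Ordering by Nonlinear Prediction**

Set $S=V$. For $r=p,p-1,\dots,1$, do the following.

1. For each $\ell\in S$, let $\hat v(\ell\mid S)$ be the minimum of $\frac1n\sum_{t=1}^n([X_\ell^{(t)}]_T-F(X_N^{(t)}))^2$ over all $F\in\mathcal F$ with target $\ell$ and $N\subset S\setminus\{\ell\}$.
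2. Let $\hat\pi_r$ maximize $\hat v(\cdot\mid S)$, and delete $\hat\pi_r$ from $S$.

Return $\hat\pi$.

### 3.1 Theoretical Guarantees

#### 3.1.1 Assumptions

**Assumption 3 (Spectrum and Tails).** *The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\mathbb E\exp(\epsilon_j^2/(M\sigma_j^2))\le2$ for all $j$.*

In the *bounded-moment variant*, the tail condition is replaced with $\mathbb E(\epsilon_j/\sigma_j)^{4m}\le M$ for a fixed integer $m\ge1$.

**Assumption 4 (Smoothness).** *Each $\epsilon_j$ has a density $f_j$ with $H(f_j,f_j(\cdot-t))\le L|t|^s$ for all $t\in\mathbb R$.*

This is the classical scale of regularity for location families (Ibragimov and Has'minskii, 1981). The case $s=1$ corresponds to bounded Fisher information. Densities of bounded variation, such as the uniform, satisfy the assumption with $s=1/2$. The $\mathrm{Beta}(1/2,1/2)$ density satisfies it with $s=1/4$. Both examples appear in the simulations of Park et al. (2021).

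Let $\mathcal M_s(p,d)$ be the class of linear SEMs on $p$ nodes that satisfy Assumptions 1, 3 and 4 and whose moralized graph has degree at most $d$. Let $n_s(p,d)$ be the least $n$ for which some estimator returns a valid ordering with probability at least $2/3$ on every model in the class.

#### 3.1.2 Main Result

Define
$$\Phi_s(d)=\begin{cases}d^2/\log d,& s=1,\\ d^2\log d,&1/2\le s<1,\\ d^{3/2+1/(4s)}\sqrt{\log d},&0<s<1/2.\end{cases}$$

**Theorem 5 (Lower Bound).** *There are absolute constants $M_0$ and $L_0$ with the following property. Let $M\ge M_0$, $L\ge L_0$, $0<\tau\le1/20$ and $0<s\le1$. There are $c>0$ and $d_0$, depending only on $s$, such that if $d_0\le d<p$ and*
$$n\le c\,\big(\Phi_s(d)+d\log p\big),$$
*then every estimator returns an invalid ordering with probability at least $0.49$ on some model in $\mathcal M_s(p,d)$.*

*This remains true if the task is only to orient one given edge of weight at least $1/4$. If $p\ge d^3$ and $n\le c\,d\log p$, it remains true with all errors Gaussian.*

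The proof is in Appendix A. It uses a node $U$ with order $d$ children, each of which has order $d$ other parents. Each child's error density is a Gaussian density multiplied by one plus a fast oscillation of size $d^{-1/2}$. Together, the oscillations reveal a constant fraction of the variance of $U$, and this creates the backward gap.

To detect the oscillation of one child, an estimator must know that child's coefficients to within about a wavelength. For $s<1$, this takes order $d\log d$ nats of information beyond least squares, while the oscillation supplies only order $1/d$ nats per sample. With fewer samples, the data look Gaussian. The Gaussian law with the same covariance satisfies the backward condition with $U$ placed last.

**Theorem 6 (Upper Bound).** *Let $2\le d<p$, $0<s\le1$ and $0<\alpha<1$. Put $R=\sqrt{\log d}$ under Assumption 3, and $R=d^{1/(4m)}$ under its bounded-moment variant. Suppose that Assumptions 1 and 4 hold and that the moralized graph has degree at most $d$. Then Algorithm 1 returns a valid ordering with probability at least $1-\alpha$ whenever*
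$$n\ge C\big(d^2\log d+d\log p+d^{1+1/(2s)}R+\log(1/\alpha)\big),$$
*where $C$ depends only on $M,L,\tau,s$ and $m$. If all errors are Gaussian, a dictionary of clipped linear functions achieves this with $n\ge C(d\log p+\log(1/\alpha))$.*

The proof is in Appendix B. The first three terms count the coefficients, the neighborhoods and the error densities in (3), respectively. For $s\ge1/2$ and sub-Gaussian errors, the first term dominates the third.

**Corollary 7 (Minimax Sample Size).** *For $1/2\le s<1$, with $M,L,\tau,d$ and $p$ as in Theorem 5,*
$$n_s(p,d)\asymp d^2\log d+d\log p .$$
*The same rate holds in the bounded-moment variant if $\frac1{2s}+\frac1{4m}\le1$ and, in addition, $M\ge\mathbb E\zeta^{4m}$.*

The last statement follows because every error in the proof of Theorem 5 has the even moments of a Gaussian variable.

### 3.2 Computational Complexity

Algorithm 1 searches a dictionary whose size is exponential in $d^2$ at least. Its purpose is to identify the minimax rate, and we make no claim that the rate can be attained efficiently. Theorem 5 applies to all estimators, whatever their running time.

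### 3.3 Comparisons to Other Works

Theorem 8 of Park et al. (2021) states that order $d^2\log p$ samples suffice for the ordering once the regression supports have been recovered. Corollary 7 shows that this rate is exactly right when $1/2\le s<1$ and $p$ is polynomial in $d$, although by Proposition 2 their proof does not establish it for non-Gaussian errors. In the same range of $s$, the rate can be improved when $\log p\gg\log d$. When $s<1/2$ and $p$ is polynomial in $d$, no estimator attains it over $\mathcal M_s(p,d)$.

Our class does not impose their incoherence and minimum signal assumptions. Those assumptions serve to recover supports, and their constants do not enter the bound in their Theorem 8. Moreover, under Assumption 3, a fixed minimum signal $\theta_{\min}$ would bound every support size by $M^2/\theta_{\min}^2$. Knowing the supports does not help against the bound $\Phi_s(d)$, as the end of Appendix A.1 shows.

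The closest lower bounds that we know are of order $q\log(p/q)$, where $q$ is the maximum indegree and the signal constants are fixed. They are due to Gao et al. (2022) for equal-variance Gaussian models and to Oh et al. (2025) for non-Gaussian models, and both are attained in those classes. Daskalakis et al. (2025) sharpen the dependence on the edge weights in the equal-variance case. To our knowledge, Theorem 5 is the first lower bound under a fixed backward gap that is superlinear in the degree.

Shah et al. (2026) show that a backward search with a non-Gaussian loss can fail at the population level. Kang et al. (2026) observe that searches starting from the sinks need high-dimensional queries. These findings concern particular procedures, whereas Theorem 5 concerns all of them. Genin and Mayo-Wilson (2020) discuss the failure of uniform consistency in linear non-Gaussian models; Proposition 2(b) shows that a fixed backward gap does not restore it.

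Several tools are borrowed. Random-sign priors and the second-moment method follow Ingster and Suslina (2003). Hiding fine structure along an unknown direction is familiar from the computational lower bounds of Diakonikolas et al. (2017) and Bruna et al. (2021). Replacing one sample at a time is Lindeberg's method, and Lemma 11 is a version of the entropy bound of Birman and Solomjak (1967). The Gaussian upper bound is the usual sparse regression rate and is included for comparison.

## 4. Discussion and Future Works

The conditional-variance and linear versions of the backward condition agree for Gaussian errors. For other errors, the conditional-variance version can cost an extra factor of $d$ or more, even when all densities are smooth and within a factor $1\pm1/2$ of a Gaussian density.

Several questions remain. Our bounds differ by up to $\log^2d$ at $s=1$ and by a power of $d$ for $s<1/2$. We do not know whether $d\log p$ samples suffice under a uniform bound on higher derivatives of the densities. The hard models contain weak edges, so a minimum edge weight might change the rates. Finally, we do not know whether a polynomial-time estimator attains the rate of Corollary 7.

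## Appendix A. Proof for Theorem 5

We use two priors on $\mathcal M_s(p,d)$ that orient one edge in opposite directions. If the resulting laws of the sample are within $0.01$ in total variation, then every estimator errs with probability at least $0.49$ under one of the priors. The conclusion passes to smaller $n$, because an estimator may ignore samples. Throughout, $s$ is fixed and $d$ is large.

Put $\rho=3/4$. Let $W$ be a $k\times k$ matrix with rows $w_i$, and let $b\in\mathbb R^k$. Consider
$$\begin{aligned}&Z\sim N(0,I_k),\qquad U\sim N(0,0.9),\qquad Y_0=0,\\ &Y_i=\rho Y_{i-1}+\langle w_i,Z\rangle+b_iU+\epsilon_i\qquad(1\le i\le k),\\ &Y_{k+1}=\rho Y_k+U/4+\epsilon_{k+1},\qquad \epsilon_{k+1}\sim N(0,0.7).\end{aligned}\tag{4}$$
For $i\le k$, the error $\epsilon_i$ has a density $f_i$ with mean zero and variance one. The nodes are the coordinates of $Z/2$, the variable $U$, and $Y_1,\dots,Y_{k+1}$. Any remaining nodes are isolated standard normal variables. We also allow the block $Z$ to be absent.

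**Lemma 8.** *Suppose that $\|b\|\le1$ and $0\le b_i\le1/10$. If $Z$ is present, suppose that $\|W\|\le3$ and that $W$ has no zero entry.*

*(a) The covariance eigenvalues lie in $[1/M_0,M_0]$ for an absolute constant $M_0\ge4$.*

*(b) If $v(U\mid V)\le0.65$, then model (4) satisfies Assumption 1 with $\tau=1/20$.*

*(c) If every $f_i=\varphi$ and $\|b\|^2\le1/25$, then the law of (4) is also generated by a Gaussian linear SEM with ordering $(Z,Y_1,\dots,Y_{k+1},U)$. This* reversed model *has error variances at least $1/4$, has an edge $Y_{k+1}\to U$ of weight at least $1/4$, and satisfies Assumption 1 with $\tau=1/20$.*

A Gaussian density with variance at least $1/4$ satisfies $H(f,f(\cdot-t))\le\min(|t|,\sqrt2)\le2|t|^s$. Also $\mathbb Ee^{\zeta^2/4}=\sqrt2$. Hence all Gaussian errors below meet the tail and smoothness conditions.

### A.1 The Term $\Phi_s(d)$

Take $k=\lfloor(d-1)/2\rfloor$. Model (4) then has at most $d+1$ non-isolated nodes, so the degree constraint holds for it and for the reversed model. Set
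$$K=\lceil k^{1/(2s)}\rceil,\qquad\omega=4K,\qquad\delta=\frac{20}{\sqrt k},\qquad b_i=\beta:=\frac1{5\omega}.$$
Then $\omega^2\ge16k$ and $\|b\|^2\le1/400$. For $K\le a<2K$, let $\lambda_a=4a\in[\omega,2\omega)$. For a sign vector $\xi=(\xi_a)$, define
$$A_\xi(x)=K^{-1/2}\sum_a\xi_a\sin(\lambda_ax),\qquad g_\xi(x)=\delta A_\xi(x)-\mu_\xi\sin x,\qquad f_\xi=\varphi\,(1+g_\xi).$$
The correction $\mu_\xi=\delta e^{1/2}K^{-1/2}\sum_a\xi_a\lambda_ae^{-\lambda_a^2/2}$ is $O(e^{-7k})$. Let $\Xi$ be the set of $\xi$ with $\sup_x|\delta A_\xi(x)|\le0.4$.

**Lemma 9.** *For large $k$, the set $\Xi$ contains at least half of all sign vectors. For $\xi\in\Xi$, the function $f_\xi$ is a density with mean zero and variance one, and it satisfies Assumption 4 with $L_0=302$. If $\epsilon$ has this density, then $|\epsilon|$ has the law of $|\zeta|$. Finally, if $f_i=f_{\xi_i}$ with $\xi_i\in\Xi$ for all $i\le k$, then $v(U\mid V)\le0.65$ in model (4).*

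The next lemma says that unknown regression coefficients hide these densities.

**Lemma 10.** *Let $w\sim N(0,I_k/k)$, let $\xi$ be uniform on $\Xi$, and let $z^{(1)},\dots,z^{(n)}\sim N(0,I_k)$, all independent. Put $y^{(u)}=\langle w,z^{(u)}\rangle+\epsilon^{(u)}$. Given all these variables, the errors are independent, with density $f_\xi$ for $u\le t$ and $\varphi$ for $u>t$. Let $\mathbb P_t$ be the marginal law of $(z^{(u)},y^{(u)})_{u\le n}$. If $k$ is large, $k\le n\le k^{3+1/s}$, and*
$$3\exp\Big(\frac12\min\Big\{n\delta^2,\frac{n^2\delta^4}K\Big\}\Big)\Big(\frac{128e\,n\log n}{k\omega^2}\Big)^{k/4}\le n^{-8},\tag{5}$$
*then $\mathrm{TV}(\mathbb P_0,\mathbb P_n)\le2n^{-2}$.*

We verify (5) for three choices of $n$, each with a small constant $c>0$.

- Let $s=1$ and $n=\lfloor ck^2/\log k\rfloor$. The base of the power in (5) is at most $16ec\le e^{-4}$, and $n\delta^2=o(k)$. The left side is at most $e^{-k+o(k)}$.
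- Let $1/2\le s<1$ and $n=\lfloor ck^2\log k\rfloor$. The base is $k^{1-1/s+o(1)}$, and $n\delta^2\le400ck\log k$. The left side is at most $\exp\{(200c-\frac14(\frac1s-1)+o(1))k\log k\}$.
- Let $s<1/2$ and $n=\lfloor c\sqrt{k^3K\log k}\rfloor$. Since $K\ge k$, the base is at most $k^{-1+o(1)}$. Also $n^2\delta^4/K\le20^4c^2k\log k$. The left side is at most $\exp\{(20^4c^2/2-\frac14+o(1))k\log k\}$.

In each case (5) holds for small $c$ and large $k$, and $n\asymp\Phi_s(d)$.

Under both priors, draw the rows $w_i$ independently from $N(0,I_k/k)$. The first prior uses model (4) with $f_i=f_{\xi_i}$, where the $\xi_i$ are independent and uniform on $\Xi$. The second uses the law of (4) with $f_i=\varphi$.

The data are a fixed invertible transformation of $Z$, $U$, $\epsilon_{k+1}$, the isolated nodes, and the variables
$$Y_i-\rho Y_{i-1}-\beta U=\langle w_i,Z\rangle+\epsilon_i\qquad(1\le i\le k).$$
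Condition on the $n$ values of $Z$. Under either prior, the $k$ resulting sample vectors are independent of each other and of the remaining variables. By subadditivity of total variation and Lemma 10, the two laws of the data are within $2kn^{-2}=o(1)$.

Almost surely $W$ has no zero entry. Moreover, $\Pr(\|W\|>3)\le e^{-k/2}$, because a $k\times k$ standard Gaussian matrix has norm greater than $2\sqrt k+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Conditioning both priors on $\|W\|\le3$ therefore changes the distance by $o(1)$.

By Lemmas 8 and 9, the first prior is now supported on $\mathcal M_s(p,d)$ and has the edge $U\to Y_{k+1}$. The second is supported on reversed models in $\mathcal M_s(p,d)$, which have the edge $Y_{k+1}\to U$. This proves the bound $\Phi_s(d)$.

Note that $\Sigma$ is the same polynomial in $W$ under both priors. Each population regression coefficient is thus a rational function of $W$, which is either identically zero or almost surely nonzero. Revealing the supports of all population regressions gives no information.

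### A.2 The Term $d\log p$

If $p<d^3$, this term is dominated by $\Phi_s(d)$. Suppose that $p\ge d^3$. Use model (4) without $Z$, with $k=p-2$ and Gaussian errors. Let $q=\lfloor(d-2)/2\rfloor$, and take $q$ disjoint blocks of $\nu=\lfloor k/q\rfloor$ indices.

The first prior chooses one index uniformly from each block. It sets $b_i=(2q)^{-1/2}$ at the chosen indices and $b_i=0$ elsewhere. The moralized graph has degree at most $2q+2\le d$, and
$$v(U\mid V)=\big(1/0.9+1/11.2+1/2\big)^{-1}<0.65 .$$
The second prior is the point mass at the reversed model with $b=0$. That model has the chain $Y_1\to\dots\to Y_{k+1}$ and the edges $Y_k\to U\leftarrow Y_{k+1}$. By Lemma 8, both priors are supported on $\mathcal M_s(p,d)$.

Put $e_i=Y_i-\rho Y_{i-1}$ for $i\le k$. For one sample, the likelihood ratio of $b$ against $0$ is $\Lambda_b=\exp(U\langle b,e\rangle-U^2\|b\|^2/2)$. If two independent draws $b,b'$ share $h$ indices, then
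$$\mathbb E_0\Lambda_b\Lambda_{b'}=\mathbb Ee^{U^2\langle b,b'\rangle}=(1-0.9h/q)^{-1/2}\le e^{2h/q}.$$
The overlap $h$ is $\mathrm{Binomial}(q,1/\nu)$, and $q/\nu\le d^2/p\le p^{-1/3}$. For $n\le q\log p/12$, the chi-square divergence between the two laws of the data satisfies
$$1+\chi^2\le\mathbb Ee^{2nh/q}\le\exp\Big(\frac q\nu e^{2n/q}\Big)\le\exp(p^{-1/6}).$$
Hence their total variation distance tends to zero. A sum of two terms is at most twice the larger, so the theorem follows. ∎

## Appendix B. Proof for Theorem 6

Constants here depend only on $M,L,\tau,s$ and $m$, and we may assume $L\ge1$. The eigenvalue bounds give $\sigma_j^2\le M$ and $\|B_j\|\le M$. Each $X_j$ is a linear combination of independent errors with bounded kurtosis, so $\mathbb EX_j^4\le C$.

Let $\bar v(\ell\mid S)$ be the quantity (1) with the response $X_\ell$ replaced by $[X_\ell]_T$. Since
$$\big|\sqrt v-\sqrt{\bar v}\big|^2\le\mathbb E(X_\ell-[X_\ell]_T)^2\le C/T^2,$$
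we can fix a constant $T$ such that $|v-\bar v|\le\tau/10$ for all $\ell$ and $S$.

**Lemma 11.** *Let $0<\kappa\le1$, and let $R'$ be a positive integer. Consider the densities that satisfy Assumption 4 and have mass at most $\kappa^2$ outside $[-R',R']$. There is a set $\mathcal D$ of densities, with $\log|\mathcal D|\le CR'\kappa^{-1/s}$, such that each of them is within Hellinger distance $8\kappa$ of a member of $\mathcal D$.*

Take $\kappa=c\,d^{-1/2}$ and $\eta=c\,d^{-1/2-1/s}$ for a small constant $c$. By Markov's inequality, all error densities meet the hypothesis of Lemma 11 with some $R'\le CR$. Counting the choices in (3) gives
$$\log|\mathcal F|\le C\big(d\log p+d^2\log d+d^{1+1/(2s)}R\big).\tag{6}$$

We next show that $\mathcal F$ contains a nearly optimal predictor. Fix an ancestral set $S$ and $\ell\in S$. The law $P$ of $X_S$ is a linear SEM on the induced graph. Put
$$J=\{\ell\}\cup(\mathrm{Ch}(\ell)\cap S),\qquad N=\Big(J\cup\bigcup_{j\in J}\mathrm{Pa}(j)\Big)\setminus\{\ell\}.$$
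Then $N\subset S$ and $|N|\le d$.

For $j\in J$, round the entries of $B_j$ toward zero to the grid $\eta\mathbb Z$, obtaining $\tilde B_j$. Let $P'$ be the resulting law. Coupling the two models one node at a time and using Jensen's inequality,
$$\mathrm{TV}(P,P')\le\sum_{j\in J}L\,\mathbb E_P|\langle B_j-\tilde B_j,X\rangle|^s\le(d+1)L(Md\eta^2)^{s/2}.$$
Next, for $j\in J$, replace $f_j$ with a nearest member $\tilde f_j$ of $\mathcal D$. Let $P''$ be the resulting law. The laws $P'$ and $P''$ are images of product measures under the same linear map, so
$$\mathrm{TV}(P',P'')\le8\kappa\sqrt{d+1}.$$
For small $c$, we obtain $8T^2\,\mathrm{TV}(P,P'')\le\tau/10$.

Only the factors indexed by $J$ in the density of $P''$ involve $x_\ell$. Hence the function $F$ in (3) is the optimal predictor of $[X_\ell]_T$ under $P''$. The loss of any predictor bounded by $T$ lies in $[0,4T^2]$. Comparing $F$ under $P''$ with the optimal predictor for $P$, and changing measure twice, gives
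$$\mathbb E_P\big([X_\ell]_T-F(X_N)\big)^2\le\bar v(\ell\mid S)+\tau/10 .$$
On the other hand, every predictor allowed in Step 1 has risk at least $\bar v(\ell\mid S)$.

By Hoeffding's inequality, if $n\ge C\log(2|\mathcal F|/\alpha)$, then with probability at least $1-\alpha$ all empirical risks are within $\tau/10$ of their expectations. On this event, $|\hat v(\ell\mid S)-v(\ell\mid S)|\le3\tau/10$ for every ancestral $S$ and every $\ell\in S$. By (2), each step of Algorithm 1 deletes a sink and leaves an ancestral set. Together with (6), this proves the first claim.

For Gaussian errors, the optimal predictor of $X_\ell$ is $\langle\theta,X_N\rangle$ with $\|\theta\|\le M$. Use the dictionary of functions $[\langle\tilde\theta,x_N\rangle]_T$, with coefficients in $[-M,M]$ on a grid of mesh $c/\sqrt d$. Its logarithmic size is $O(d\log p)$. Clipping is a contraction, so the best risk in this dictionary lies within $\tau/10$ of $v(\ell\mid S)$. The rest of the argument is unchanged. ∎

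## Appendix C. Proof for Proposition 2

(a) Let $X_1=\epsilon_1$ be uniform on $\{\pm1\}$, and let $X_2=X_1/2+\epsilon_2$ with $\epsilon_2$ uniform on $\{\pm1/4\}$. Then $X_1=\mathrm{sign}(X_2)$, so the backward gap is $1/16$. Both population regression coefficients are nonzero, so the minimum signal assumption holds and the incoherence assumption is vacuous. The dependency assumption holds because the sample second moments satisfy $\hat\Sigma_{11}=1$ and $1/16\le\hat\Sigma_{22}\le9/16$.

Each of the two lasso regressions selects its single predictor exactly when $|\hat\Sigma_{12}|$ exceeds the regularization parameter. The refitted variances are therefore $\hat\Sigma_{11}$ and $\hat\Sigma_{22}$ times a common factor, which is either $1$ or $1-\hat\Sigma_{12}^2/(\hat\Sigma_{11}\hat\Sigma_{22})$. This factor is positive unless $X_2/X_1$ is constant over the sample, an event of probability $2^{1-n}$. Whenever it is positive, the algorithm wrongly places node 1 last.

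(b) Start with the Gaussian model $X_1=\epsilon_1$, $X_2=X_1/2+\epsilon_2$, with error variances $1$ and $3/4$. Its law is unchanged when the nodes are exchanged. For each error independently, draw $a_1,\dots,a_\nu$ from its Gaussian law, and replace that law with the uniform law on $\{\pm a_1,\dots,\pm a_\nu\}$.

Almost surely the $4\nu^2$ possible values of $X_2$ are distinct, so $X_2$ determines $X_1$. The gap is then $\mathrm{Var}(\epsilon_2)$. By the law of large numbers, the model belongs to the stated class with probability tending to one as $\nu\to\infty$.

With probability at least $1-n^2/\nu$, neither error uses an index twice in $n$ samples. Given this event, and averaging over the atoms, the sample has exactly the original Gaussian law. The same construction with the nodes exchanged has the same limiting law and the opposite ordering. Letting $\nu\to\infty$ proves the claim. ∎

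## Appendix D. Useful Lemmas and their Proofs

### D.1 Proof for Lemma 8

(a) The chain operator $I-\rho\cdot\mathrm{shift}$ has norm at most $7/4$, and its inverse has norm at most $4$. Since $\|W\|\le3$ and $\|b\|\le1$, the linear map from the errors to the nodes and its inverse both have bounded norm. All error variances lie in $[1/4,1]$.

(b) Define
$$e_i=Y_i-\rho Y_{i-1}-\langle w_i,Z\rangle=b_iU+\epsilon_i\quad(i\le k),\qquad e_{k+1}=Y_{k+1}-\rho Y_k=U/4+\epsilon_{k+1}.$$
For $i\le k$, the variable $(e_i-\rho e_{i+1})/(1+\rho^2)$ equals $Y_i$ minus a linear function of $(Z,Y_{i-1},Y_{i+1})$. Its variance is at most
$$\frac{1+\rho^2+0.9(0.1)^2}{(1+\rho^2)^2}<0.65\quad(i<k),\qquad\frac{1+0.7\rho^2+0.9(3/16)^2}{(1+\rho^2)^2}<0.65\quad(i=k).$$
Thus
$$v(Y_i\mid S)\le0.65\quad\text{whenever }S\text{ contains }Z\text{ and }Y_1,\dots,Y_{i+1}.\tag{7}$$
The source nodes $Z/2$ and $U$ have variances $1/4$ and $0.9$. So the gap at $Y_j$, for $j\le k$, is at least $1-0.9$. The gap at $Y_{k+1}$ is at least $0.7-0.65$.

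(c) Regress each variable on its predecessors in the stated ordering. This gives a Gaussian SEM with the same law and with no edges inside $Z$. Each coordinate of $Z$ is a parent of $Y_1$.

The conditional mean of $U$ given $Z,Y_1,\dots,Y_{i-1}$ is a linear combination of $e_1,\dots,e_{i-1}$ with nonnegative coefficients. Hence, for $2\le i\le k+1$, the coefficient of $Y_{i-1}$ in the equation for $Y_i$ is at least $\rho$. The new error variances are at least $1$ for $Y_1,\dots,Y_k$ and at least $0.7$ for $Y_{k+1}$. The new error variance of $U$ is
$$\big(1/0.9+1/11.2+\|b\|^2\big)^{-1}\ge0.8 .$$
The coefficient of $Y_{k+1}$ in the equation for $U$ is $0.25/0.7$ times this variance, which exceeds $1/4$.

Every node outside $Z$ therefore descends from all its predecessors, and (7) applies. The gap at each $Y_j$ is at least $0.7-0.65$. Since $v(Y_{k+1}\mid V)=0.7$, the gap at $U$ is at least $0.8-0.7$. ∎

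### D.2 Proof for Lemma 9

The function $A_\xi$ is $2\pi$-periodic and $2\omega\sqrt K$-Lipschitz. Its supremum is therefore within $1$ of its maximum over a fixed grid of size polynomial in $k$. For uniform signs, Hoeffding's inequality gives $\Pr(|A_\xi(x)|>u)\le2e^{-u^2/2}$. A union bound with $u=\sqrt k/50-1$ shows that $\Pr(\xi\in\Xi)\to1$.

For $\xi\in\Xi$, the function $g_\xi$ is odd and $|g_\xi|\le1/2$. So $f_\xi$ is a density, and $|\epsilon|$ has the law of $|\zeta|$. The identity $\mathbb E\,\zeta\sin(\lambda\zeta)=\lambda e^{-\lambda^2/2}$ and the choice of $\mu_\xi$ give mean zero.

*Near-orthogonality.* Let
$$\Gamma_{aa'}=\mathbb E\sin(\lambda_a\zeta)\sin(\lambda_{a'}\zeta)=\tfrac12\big(e^{-8(a-a')^2}-e^{-8(a+a')^2}\big).$$
Every row of $\Gamma-I/2$ has absolute sum at most $0.01$. It follows that
$$\mathbb Eg_\xi(\zeta)^2\le\delta^2,\qquad\mathbb Eg_\xi(\zeta)g_{\xi'}(\zeta)=\frac{\delta^2}K\xi^\top\Gamma\xi'+O(e^{-k}).\tag{8}$$
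The same row-sum argument gives, for real $c_a$ and every $t$,
$$\mathbb E\Big|\sum_ac_ae^{\mathrm i\lambda_a(t+\zeta)}\Big|^2\le1.01\sum_ac_a^2 .\tag{9}$$

*Smoothness.* Put $\psi=\sqrt{f_\xi}-\sqrt\varphi$. Since $|\psi|\le\sqrt\varphi\,|g_\xi|$, we have $\|\psi\|_{L^2}\le\delta$. Moreover,
$$\psi'=-\frac x2\psi+\frac{\sqrt\varphi\,g_\xi'}{2\sqrt{1+g_\xi}},$$
so (9) and $\delta\omega\ge80$ give $\|\psi'\|_{L^2}\le3\delta\omega$. Therefore
$$\|\psi(\cdot-t)-\psi\|_{L^2}\le3\delta\min(1,\omega|t|)\le3\delta\omega^s|t|^s\le300|t|^s,$$
where we used $\omega\le5k^{1/(2s)}$. Adding the bound $2|t|^s$ for $\sqrt\varphi$ proves Assumption 4.

*Prediction of $U$.* The variables $e_i=\beta U+\epsilon_i$, $i\le k$, are functions of the nodes other than $U$, and they are independent given $U$. Define
$$\Psi_i=-K^{-1/2}\sum_a\xi_{ia}\cos(\lambda_ae_i),\qquad\theta_a=\lambda_a\beta\in[1/5,2/5].$$
Expanding the cosine and using that $g_{\xi_i}$ is odd,
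$$\mathbb E(\Psi_i\mid U)=\frac\delta K\sum_a\gamma_{ia}\sin(\theta_aU)+O(e^{-k}),\qquad\gamma_{ia}=\sum_{a'}\xi_{ia}\xi_{ia'}\Gamma_{aa'}\ge0.49,$$
uniformly in $U$. By (9) and $f_{\xi_i}\le1.5\varphi$, we also have $\mathbb E(\Psi_i^2\mid U)\le1.515$.

Put $\kappa_i=\delta K^{-1}\sum_a\gamma_{ia}\theta_a\ge0.098\,\delta$ and $\hat U=k^{-1}\sum_i\Psi_i/\kappa_i$. Up to a uniform $o(1)$ term, $\mathbb E(\hat U\mid U)$ is a convex combination of the numbers $\sin(\theta_aU)/\theta_a$. Each of these is within $0.16|U|^3/6$ of $U$. Since $\mathbb EU^6=15(0.9)^3$ and $k\delta^2=400$,
$$\mathbb E(\hat U-U)^2\le\Big(\frac{0.16}6\Big)^2\,15(0.9)^3+\frac{1.515}{400(0.098)^2}+o(1)<0.41 .$$
Hence $v(U\mid V)\le0.65$. ∎

### D.3 Proof for Lemma 10

It suffices to show that $\mathrm{TV}(\mathbb P_{t-1},\mathbb P_t)\le2n^{-3}$ for each $t$. Let $D$ consist of all pairs except the $t$-th. The law of $(w,\xi,D)$ is the same in the two experiments. Given $D$, let $(w',\xi')$ be an independent draw from the conditional law of $(w,\xi)$. Put $r^2=64\log n/\omega^2$.

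*Step 1: The other samples do not locate $w$.* Let $\mathbb Q$ be the law of $(w,D,w')$ when all errors in $D$ are standard normal, but $w'$ is still generated from $D$ by the same kernel. The true law has density
$$\Lambda=\mathbb E_\xi\prod_{u<t}\big(1+g_\xi(y^{(u)}-\langle w,z^{(u)}\rangle)\big)$$
with respect to $\mathbb Q$. For independent $\xi_1,\xi_2$ uniform on $\Xi$,
$$\mathbb E_{\mathbb Q}\Lambda^2=\mathbb E_{\xi_1,\xi_2}\big(1+\mathbb E_\zeta\,g_{\xi_1}(\zeta)g_{\xi_2}(\zeta)\big)^{t-1}.$$
By the first part of (8), this is at most $e^{n\delta^2}$.

For unconditioned uniform signs, $\|\Gamma\|\le1$ gives $\mathbb E\exp(x\,\xi_1^\top\Gamma\xi_2)\le e^{x^2K/2}$. Conditioning both vectors on $\Xi$ costs a factor of at most $4$. Taking $x=(t-1)\delta^2/K$ and using the second part of (8), we conclude that
$$\mathbb E_{\mathbb Q}\Lambda^2\le9\exp\big(\min\{n\delta^2,\;n^2\delta^4/K\}\big).$$

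Under $\mathbb Q$, and given $D$, the vector $w$ is independent of $w'$. It is Gaussian with precision matrix
$$\Omega=kI_k+\sum_{u\ne t}z^{(u)}z^{(u)\top}.$$
The diagonal entries of $\Omega$ are independent, with means at most $2n$. Hadamard's and Jensen's inequalities give $\mathbb E\sqrt{\det\Omega}\le(2n)^{k/2}$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. Bounding the Gaussian density by its maximum,
$$\mathbb Q(\|w-w'\|\le r)\le(2enr^2/k)^{k/2}.$$
By the Cauchy–Schwarz inequality and (5), the true law satisfies
$$\Pr(\|w-w'\|\le r)\le n^{-8}.\tag{10}$$

*Step 2: Uncertainty about $w$ averages out the oscillation.* Put $h_\xi=\varphi g_\xi$, so that $\|h_\xi\|_{L^2}\le1$. Given $D$ and $z^{(t)}=z$, the densities of $y^{(t)}$ in the two experiments differ by
$$\Delta(y)=\mathbb E\big[h_\xi(y-\langle w,z\rangle)\mid D\big].$$
Thus $\mathrm{TV}(\mathbb P_{t-1},\mathbb P_t)=\frac12\mathbb E\int|\Delta|$.

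The vector $z$ is standard normal and independent of $(D,w,\xi,w',\xi')$. Plancherel's identity, followed by averaging over $z$, gives
$$\mathbb E\int\Delta^2=\frac1{2\pi}\,\mathbb E\int\hat h_\xi(\lambda)\overline{\hat h_{\xi'}(\lambda)}\;e^{-\lambda^2\|w-w'\|^2/2}\,d\lambda .$$
For $|\lambda|\le\omega/2$, we have $|\hat h_\xi(\lambda)|\le\delta\sqrt Ke^{-\omega^2/8}+|\mu_\xi|\le e^{-k}$. This range contributes at most $n^{-8}$ for large $k$.

By the Cauchy–Schwarz inequality and (10), the remaining range contributes at most
$$\mathbb Ee^{-\omega^2\|w-w'\|^2/8}\le n^{-8}+e^{-\omega^2r^2/8}=2n^{-8}.$$
Hence $\mathbb E\int\Delta^2\le3n^{-8}$.

*Step 3: Conclusion.* The Cauchy–Schwarz inequality gives $\mathbb E\int_{|y|\le n^2}|\Delta|\le\sqrt6\,n^{-3}$. Since $|h_\xi|\le\varphi/2$ and $\mathbb E(\langle w,z\rangle+\zeta)^2=2$, Chebyshev's inequality gives $\mathbb E\int_{|y|>n^2}|\Delta|\le n^{-4}$. Therefore $\mathrm{TV}(\mathbb P_{t-1},\mathbb P_t)\le2n^{-3}$. ∎

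### D.4 Proof for Lemma 11

Let $u$ be the restriction of $\sqrt f$ to $[-R',R']$. Let $\Pi_i$ be the projection that averages over dyadic intervals of length $h=2^{-i}$. On such an interval $Q$,
$$\int_Q(u-\Pi_iu)^2=\frac1{2h}\int_Q\int_Q(u(x)-u(y))^2\,dx\,dy .$$
Summing over $Q$ and applying Assumption 4 gives $\|u-\Pi_iu\|_{L^2}\le L2^{-is}$.

Let $i_0\ge0$ be the least integer with $L2^{-i_0s}\le\kappa$, and put $\Pi_{-1}=0$. For $0\le i\le i_0$, the function $(\Pi_i-\Pi_{i-1})u$ lies in a ball of radius $\kappa2^{i_0-i+1}$ in a space of dimension at most $2R'2^i$. Cover this ball to accuracy $\kappa2^{i-i_0}$. By the volume bound for covering numbers, the product of these covers has logarithmic size at most
$$\sum_{i=0}^{i_0}2R'2^i\log\big(1+4^{\,i_0-i+1}\big)\le CR'2^{i_0}\le CR'\kappa^{-1/s}.$$

Restriction, projection and covering contribute errors of at most $\kappa$, $\kappa$ and $2\kappa$. So every $\sqrt f$ is within $4\kappa$ of a center. For each center that is used, choose one density of the class whose square root is within $4\kappa$ of it. These densities form $\mathcal D$. ∎
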